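# EXPLICIT VERTEX PENALTIES FOR THE N-PATH RELAXATION OF THE TRAVELING SALESMAN PROBLEM: A SHORT PROOF AND A REFINEMENT

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

Houck, Picard, Queyranne and Vemuganti proved that the n-path relaxation of the traveling salesman problem, with optimal vertex penalties, is never weaker than the assignment relaxation. They also proved that it is strictly stronger when the optimal assignment is unique and is not a tour. We prove both statements by writing down suitable penalties and summing one inequality along an n-path. Neither the duality theorem of linear programming nor the integrality of the assignment polytope is used. The proof also measures the improvement. Suppose that a shortest assignment has finite length, that its cycle through the starting vertex has k < n arcs, and that every assignment not containing this cycle is longer by at least δ. Then the improvement is at least δ/k. The factor 1/k is best possible for every odd k ≥ 3.

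## INTRODUCTION

Two classical sources of lower bounds for the traveling salesman problem (TSP) are the assignment problem [2,3,5] and the penalized 1-trees of Held and Karp [8]. Houck, Picard, Queyranne and Vemuganti [9] added a third by applying vertex penalties to n-paths, which are closed walks of n arcs from a fixed vertex. Relaxations that allow repeated visits are now standard in vehicle routing; reference 13 gives a recent account. The main result of [9] is that the optimally penalized n-path bound dominates the assignment bound, with equality only if the optimal assignment is not unique or is a tour. It consists of Theorems 2 and 3 of that report, which Lemma 2 there transfers to penalties.

The proof in [9] passes through a linear program with one variable for each n-path. Its solutions are first averaged into fractional assignments. The equality case is then settled by a strong connectivity argument, together with the integrality of the assignment polytope, which makes a unique optimum a permutation. Finally the duality theorem shows that good penalties exist, without exhibiting them. Later comparisons of TSP formulations [1,7,11] likewise work with feasible regions and their projections.

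The proof below goes directly from a shortest assignment to the penalties. Its only tool is that shortest walks exist in a finite graph without negative cycles. The strict inequality follows by applying the same construction to slightly lowered distances. The simplification lies in the statement about penalties and in the equality case. The averaging step of [9], taken alone, is already only a few lines long.

The ingredients are known. The numbers in Lemma 1 are a form of the assignment dual variables of Egerváry and Kuhn [10], obtained by the usual shortest path construction of potentials [6]. To our knowledge, the use of such variables as vertex penalties goes back to Held and Karp [8]. Building a second bound on the reduced costs of an assignment is the idea of Christofides [3] and of Fischetti and Toth [4,5]. Changing the distances only so far that the assignment stays optimal is the idea of Balas and Christofides [2]. What is offered here is their combination into a proof of the theorem of [9], together with the estimate δ/k and an example attaining it. We have not seen the estimate or the example elsewhere.

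Section 2 fixes the notation. Section 3 constructs the penalties, and section 4 deduces the theorem of [9]. Section 5, which the proof does not need, gives the example and the cost of computing the penalties.

## 2. N-PATHS, ASSIGNMENTS AND THEIR LINEAR PROGRAMS

Let the vertices be $1,\ldots,n$, with $n\ge2$. For $i\ne j$ the arc $(i,j)$ has a length $d_{ij}$, which is any real number or $+\infty$. There are no loops. An *assignment* is a permutation $\sigma$ without fixed points, regarded as the set of arcs $(i,\sigma(i))$. Its length is $d(\sigma)=\sum_i d_{i\sigma(i)}$. A *tour* is an assignment with only one cycle.

An *n-path* is a walk of $n$ arcs which begins and ends at vertex 1 and does not meet vertex 1 in between. Let $C$ be the set of n-paths; it includes the tours. For $c\in C$ write $d_c$ for its length and $a_{ci}$ for the number of times it leaves vertex $i$. Thus

$$a_{c1}=1,\qquad \sum_{i=2}^n a_{ci}=n-1. \tag{2.1}$$

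*Penalties* are real numbers $\pi_2,\ldots,\pi_n$ with sum zero. They give the bound

$$\omega(\pi)=\min_{c\in C}\Big(d_c-\sum_{i=2}^n a_{ci}\pi_i\Big).$$

We keep the names used in [9] for the three problems to be compared.

(AR) Minimize $\sum_{i\ne j} d_{ij}x_{ij}$ s.t. $x\ge0$ and every row and column of $x$ sums to 1.

(LP1) Minimize $\sum_{c\in C} d_cx_c$ s.t. $x\ge0$ and $\sum_{c\in C} a_{ci}x_c=1$ for $i=2,\ldots,n$.

(LP2) Maximize $\omega(\pi)$ over all penalties $\pi$.

Their values are $z_{AR}$, $z_{LP1}$ and $z_{LP2}$. The $x_{ii}$ and all variables of infinite cost are fixed at zero. An infeasible minimization or an unbounded maximization has value $+\infty$.

If $x$ is feasible for LP1, adding its constraints and using (2.1) gives $\sum_c x_c=1$. Since a minimum is at most an average, any penalties satisfy

$$\omega(\pi)\le\sum_{c}x_c\Big(d_c-\sum_{i=2}^n a_{ci}\pi_i\Big)=\sum_c d_cx_c .$$

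Also, every assignment of finite length is feasible for AR. Hence, for every assignment $\sigma$,

$$z_{AR}\le d(\sigma)\qquad\text{and}\qquad z_{LP2}\le z_{LP1}. \tag{2.2}$$

The next section joins these two inequalities.

## 3. PENALTIES FROM A SHORTEST ASSIGNMENT

**Lemma 1.** If $\sigma$ is a shortest assignment and has finite length, then there are penalties with $\omega(\pi)\ge d(\sigma)$.

**Proof:** Form a graph $H$ on the same vertices. For each arc $(i,j)$ of finite length, give $H$ an arc from $\sigma(i)$ to $j$ of length $d_{ij}-d_{i\sigma(i)}$.

An elementary cycle of $H$ through $\sigma(i_1),\ldots,\sigma(i_r)$ has length $d(\tau)-d(\sigma)\ge0$. Here $\tau$ is the assignment which sends $i_1,\ldots,i_r$ to $\sigma(i_2),\ldots,\sigma(i_r),\sigma(i_1)$ and agrees with $\sigma$ elsewhere. So among the walks of $H$ ending at $j$, with any starting vertex, there is a shortest one. Call its length $v_j$. Extending a walk by one arc shows that

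$$v_j\le v_{\sigma(i)}+d_{ij}-d_{i\sigma(i)} .$$

Put $p_i=d_{i\sigma(i)}+v_i-v_{\sigma(i)}$. Then $\sum_{i=1}^n p_i=d(\sigma)$, and the last inequality reads

$$d_{ij}\ \ge\ p_i+v_j-v_i. \tag{3.1}$$

This also holds when $d_{ij}=\infty$. When (3.1) is summed along an n-path $c$ the $v$'s cancel, leaving $d_c\ge\sum_{i=1}^n a_{ci}p_i$.

Let $\mu$ be the mean of $p_2,\ldots,p_n$, and take $\pi_i=p_i-\mu$. By (2.1),

$$d_c-\sum_{i=2}^n a_{ci}\pi_i\ \ge\ p_1+(n-1)\mu\ =\ d(\sigma).\qquad ∎$$

**Theorem 1.** Let $\sigma$ be a shortest assignment, of finite length, whose cycle $K$ through vertex 1 has $k<n$ arcs. Let $\delta\ge0$ be a real number such that $d(\tau)\ge d(\sigma)+\delta$ for every assignment $\tau$ not containing $K$. Then there are penalties with

$$\omega(\pi)\ge d(\sigma)+\delta/k .$$

**Proof:** Call an arc a *departure* if it starts at a vertex of $K$ but is not an arc of $K$. Lower the length of every departure by $\delta/k$. An assignment containing $K$ has no departure, and any other has at most $k$. Hence $\sigma$ keeps its length and is still shortest. Take the penalties which Lemma 1 provides for the lowered distances.

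Every n-path uses a departure, since otherwise it would follow $K$ back to vertex 1 after only $k$ arcs. Restoring the distances therefore lengthens every n-path by at least $\delta/k$. ∎

## 4. RELATION BETWEEN THE N-PATH BOUND AND THE ASSIGNMENT BOUND

We can now read off the result of [9]. It is obtained for LP1 and LP2 together, so the identity $z_{LP1}=z_{LP2}$ is not needed.

**Theorem 2** (Houck, Picard, Queyranne and Vemuganti). For all distances,

$$z_{AR}\le z_{LP2}\le z_{LP1}.$$

If $z_{AR}$ is finite and equals $z_{LP1}$ or $z_{LP2}$, then (i) or (ii) holds:

(i) Two different assignments are optimal for AR.

(ii) A shortest tour solves both AR and LP1.

**Proof:** Let $\sigma$ be a shortest assignment, and suppose first that its length is finite. Lemma 1 and (2.2) give

$$z_{AR}\le d(\sigma)\le z_{LP2}\le z_{LP1}.$$

Either of the stated equalities forces $z_{AR}=d(\sigma)=z_{LP2}$. If $\sigma$ is a tour, it is a shortest tour and is feasible for LP1, so (ii) holds. If $\sigma$ is not a tour, then Theorem 1 cannot apply with any $\delta>0$. As there are finitely many assignments, another one has length $d(\sigma)$, and (i) holds.

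Suppose now that every assignment has infinite length. Replace the infinite arc lengths by a real number $M$, which cannot increase any $\omega(\pi)$. By Lemma 1, $z_{LP2}$ is at least the length of a shortest assignment for the new distances. That length tends to infinity with $M$. Thus $z_{LP2}=z_{LP1}=\infty$, and nothing remains to be proved. ∎

## 5. REFINEMENTS

**An Example Attaining the Bound.**

**Theorem 3.** For every odd $k\ge3$ there is a problem with $n=2k$ vertices which satisfies the hypotheses of Theorem 1 with $\delta=k$, and in which

$$z_{AR}=d(\sigma)=0,\qquad z_{LP2}=z_{LP1}=1 .$$

Hence for these $k$ the factor $1/k$ in Theorem 1 cannot be increased.

**Proof:** Name the vertices $s_i$ and $t_i$, with indices modulo $k$, and let $s_0$ be vertex 1. The arcs $(s_i,s_{i+1})$, $(t_i,t_{i-1})$ and $(t_i,s_{i+1})$ have length 0. The arcs $(s_i,t_i)$ have length 1. All other arcs have infinite length.

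Consider an assignment of finite length. If it uses $(s_i,t_i)$, then $t_{i+1}$ must go to $s_{i+2}$, and so $s_{i+1}$ must go to $t_{i+1}$. It then uses all $k$ arcs of length 1. If it uses none of them, it is the assignment $\sigma$ of length 0 formed by the cycle $K$ on the $s_i$ and the cycle on the $t_i$. So $z_{AR}=0$, and Theorem 1 with $\delta=k$ gives $z_{LP2}\ge1$.

By (2.2) it remains to find a solution of LP1 of cost 1. Put $h=(k+1)/2$. For $i=0,\ldots,k-1$ let $j=j(i)\in\{0,\ldots,k-1\}$ be the residue of $i+h$ modulo $k$. Let $L_i=k+j-i$, which is either $h$ or $h+k$. Define the walk

$$c_i:\quad s_0,\ldots,s_i,\quad t_i,t_{i-1},\ldots,t_{i-L_i+1},\quad s_{j+1},\ldots,s_k=s_0 ,$$

whose middle part has $L_i$ terms. Since $2h\equiv1 \pmod k$, that part ends at $t_{i-h+1}=t_j$, so all arcs of $c_i$ have finite length. There are $i+L_i+(k-j)=2k$ of them. Thus $c_i$ is an n-path, and its length is 1.

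We count the visits made by these $k$ paths together, noting that $i\mapsto j(i)$ is a permutation. For $1\le m\le k-1$, the vertex $s_m$ lies in the first part of $k-m$ paths and in the last part of $m$ paths. It is therefore visited $k$ times.

The middle part of $c_i$ consists of $t_i,\ldots,t_{i-h+1}$, possibly followed by one complete circuit of the $t$'s. So all the $t$'s receive the same total number of visits. As $\sum_i L_i=k^2$, this number is $k$. Weight $1/k$ on each $c_i$ is therefore feasible for LP1, at cost 1. ∎

Reference 9 also considers n-paths without oscillations, that is, without three consecutive vertices of the form $i,j,i$. Lemma 1 and Theorem 1 hold for this smaller family, since removing paths cannot lower $\omega(\pi)$. Theorem 3 holds for it as well, because its graph has no two-arc cycle of finite length.

**Computing the Penalties.**

Let $\sigma$ be as in Theorem 1, and form $H$ from the original distances. For an assignment $\tau$ of finite length, the arcs from $\sigma(i)$ to $\tau(i)$ with $\tau(i)\ne\sigma(i)$ form disjoint cycles of $H$. Their lengths are nonnegative and add up to $d(\tau)-d(\sigma)$. One of them meets $K$ exactly when $\tau$ does not contain $K$. Conversely, each elementary cycle of $H$ defines an assignment, as in Lemma 1.

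The largest admissible $\delta$ is therefore the least length of an elementary cycle of $H$ which meets $K$ and is not a loop. If there is no such cycle, every $\delta\ge0$ is admissible. In the language of reference 12, this value is the smallest upper tolerance of an arc of $K$.

One all-pairs shortest path computation finds $\delta$, and a second, with the lowered distances, finds the $v_j$. Given $\sigma$, the penalties of Theorem 1 are thus obtained in $O(n^3)$ arithmetic operations. This is the order of a single evaluation of $\omega(\pi)$ by the recursion of [9].
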